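# On the Gaussian Domination of Gibbs Samplers with Normal Priors and Blockwise Log-Concave Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Gibbs samplers for models in which the prior is multivariate normal and the likelihood is a product of log-concave factors, one for each block. Nygren suggested that log-concave data should not increase the number of iterations needed by a two-block sampler. We prove an exact form of this statement and extend it to any number of blocks.

Our first result concerns samplers that sweep through the blocks forwards or backwards. After marginal distributions are matched, the whole stationary output is dominated in the supermodular order by a scalar Gaussian autoregression whose coefficient depends only on the prior. For two-block samplers, and for samplers whose sweeps alternate in direction, the bound is attained when there are no data. For these samplers the prior is therefore the exact worst case, at every finite number of iterations, for three quantities: the total variation distance from warm starts, any convex loss of a stationary Monte Carlo average whose integrand has a given distribution, and the probability that a stationary run misses a set of given mass. We also show that every one-sweep minorization constant of the prior remains valid when data are added.

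Our second result concerns the posterior itself, when the blocks are scalar and the prior precision matrix has no positive off-diagonal entries. We prove that the posterior copula is smaller than the prior copula in the supermodular order.

Examples show that log-concavity cannot be dropped. They also show that the prior need not be the worst case when three blocks are always scanned in one direction, or when each chain is started at its mode.

## 1 Introduction

Many posterior densities consist of a normal density multiplied by one log-concave factor per block. Examples include centered Poisson and binomial random effects models with known variance parameters, latent Gaussian Markov random fields, normal distributions truncated to a box, and the latent variable form of probit regression. Without the log-concave factors, a Gibbs sampler is a vector autoregression and can be analyzed by linear algebra (Amit 1991; Roberts and Sahu 1997). It is natural to ask whether that analysis remains safe once the data are included.

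Nygren (n.d.) raised this question for two blocks with data on one of them. He used a variance inequality to compare the drift of the posterior sampler with that of the prior sampler, but obtained no explicit minorization constant (his Remark 3.7). In his section 6.1 he chose run lengths from the total variation distance of the prior sampler, expecting that data would only weaken the dependence between the blocks.

Several contraction inequalities point in the same direction. Nygren's chain is a form of the proximal sampler. Its rates in relative entropy and Rényi divergence were found by Chen, Chewi, Salim and Wibisono (2022), and extended to a class of smooth divergences by Mitra and Wibisono (2025). Ascolani, Lavenant and Zanella (2024) proved entropy contraction for the random scan with any number of blocks, allowing arbitrary blockwise log-concave factors. General transfers from random to deterministic scans lose factors that depend on the number of blocks (Gaitonde and Mossel 2024; see also Kwon, Jones and Qin 2026). These results control particular divergences of the law at one time. They do not identify the worst case for total variation, for minorization, or for the joint law of the output.

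In this paper we identify these worst cases. Theorem 3.1 shows that the minorization constants of a sweep are smallest under the prior. Theorem 3.2 bounds the joint law of arbitrary bounded functions of the stationary output by that of a scalar Gaussian autoregression. The prior attains this bound for two-block and alternating samplers. Theorem 4.1 shows that, for scalar blocks and a prior with nonnegative partial correlations, the data reduce the entire copula of the target. None of these results requires smoothness or identifiability of the likelihood.

The proofs draw on several earlier ideas. Theorem 3.1 for two starting points follows from the one-block comparison of Gopi, Lee and Liu (2022) and the composition theorem of Dong, Roth and Su (2022). To treat arbitrary sets of starting points, we combine the interpolation method of Slepian (1962) and Kahane (1986) with the stochastic localization of Eldan (2013). Lemma 3.2 is a version for Gibbs sweeps of the noise stability inequality of Borell (1985); for diffusions see Ledoux (2014). Supermodular comparisons of paths are known for real-valued monotone chains (Hu and Pan 2000) and for kernels with reflection symmetries (Burchard and Hajaiej 2006). Our chains have neither property, and Lemma 3.3 needs neither. Theorem 4.1 uses the Hessian computation of Mossel and Neeman (2015) and Neeman (2014), together with a bound on the angle between two cones.

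Section 2 gives notation and the results we quote. Section 3 treats the samplers, and section 4 treats the posterior copula. Section 5 contains an application and three counterexamples, and section 6 a short discussion. The longer proofs are in sections 7 to 9.

## 2 Markov Chain Background

We write $\|\lambda-\pi\|=\sup_A|\lambda(A)-\pi(A)|$ for total variation distance and $KL$ for relative entropy. A distribution is *$M$-warm* if its density with respect to the stationary distribution is at most $M$. The standard normal density, in any dimension, is $\phi$, and $\Phi$ is the standard normal distribution function. For positive definite $P$ we put $\langle x,y\rangle_P=x^TPy$, with norm $|x|_P$.

For $0\le\rho<1$, the *Gaussian autoregression with coefficient $\rho$* is the centered Gaussian Markov chain $G_0,G_1,\ldots$ with $Cov(G_s,G_t)=\rho^{|s-t|}$. We put
$$\Gamma_\rho(a,b)=Pr\big(G_0\le\Phi^{-1}(a),\ G_1\le\Phi^{-1}(b)\big).$$

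A function $H$ is *supermodular* if $H(u\vee v)+H(u\wedge v)\ge H(u)+H(v)$, where maxima and minima are taken coordinatewise. For smooth $H$ this means that all mixed second derivatives are nonnegative. Examples are $v_1v_2$, $\min_jv_j$, and any convex function of $\sum_jv_j$. Among random vectors with the same marginals, larger expectations of such functions indicate stronger positive dependence.

The *normal rearrangement* of a real random variable $f(Z)$ is the function
$$f^*(g)=\inf\{s:Pr(f(Z)\le s)\ge\Phi(g)\}.$$
It is nondecreasing, and $f^*(G_0)$ has the same law as $f(Z)$.

We use the following known results. Part (i) of the first is the variance inequality on which Nygren's paper rests.

**Theorem 2.1.** *Let $\pi$ have density proportional to a normal density with precision $P$ times a log-concave function.*

*(i) (Brascamp and Lieb 1976) The matrix $P^{-1}-Var_\pi(X)$ is positive semidefinite.*

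*(ii) (Bakry and Ledoux 1996; Caffarelli 2000) If $A$ is closed and $A^r$ is its closed $r$-neighborhood in $|\cdot|_P$, then $\pi(A^r)\ge\Phi(\Phi^{-1}(\pi(A))+r)$.*

**Theorem 2.2** (FKG inequality; see Karlin and Rinott 1980)**.** *If $X$ has a positive density whose logarithm is supermodular, then any two square integrable, coordinatewise nondecreasing functions of $X$ have nonnegative covariance.*

**Fact 2.1** (see Liptser and Shiryaev 2001, chapters 7 and 8)**.** Let $Y$ have a density $p$ with Gaussian tails. Let $S_t=tY+W_t$, where $W$ is an independent Brownian motion, and use a subscript $t$ for conditioning on $(S_u)_{u\le t}$. The conditional density of $Y$ is proportional to $\exp(S_t^Ty-t|y|^2/2)p(y)$. The process $B_t=S_t-\int_0^tE_uY\,du$ is a Brownian motion in the filtration of $S$. For bounded $g$, $dE_tg(Y)=Cov_t(g(Y),Y)^TdB_t$. Since $S_t/t\to Y$, we have $E_tg(Y)\to g(Y)$ almost surely for integrable $g(Y)$.

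**Fact 2.2** (Gross 1975)**.** Each step of the Gaussian autoregression multiplies the relative entropy from its stationary law by at most $\rho^2$.

## 3 Gibbs Samplers for Normal Priors with Log-Concave Data

### 3.1 The Model and the Samplers

Let $x=(x_1,\ldots,x_k)\in\mathbf R^d$, where the blocks may have any dimensions. The target is
$$\pi(x)\propto\exp\big(-\tfrac12(x-\nu)^TP(x-\nu)\big)\prod_{i=1}^kL_i(x_i).\tag{1}$$
Here $P$ is positive definite, and each $L_i$ is a finite log-concave function that is positive on some nonempty open set. The prior is the case in which every $L_i\equiv1$.

An affine change of variables within each block does not alter the sampler. We therefore take $\nu=0$ and $P_{ii}=I$, and write
$$P=I-C-C^T$$
with $C$ strictly block upper triangular. Let
$$p_i(y\mid\theta)\propto\exp(\theta^Ty-|y|^2/2)L_i(y).$$
A *forward sweep* updates blocks $1,\ldots,k$ in turn. Its kernel $Q$ has density
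$$q(x,x')=\prod_{i=1}^kp_i\big(x_i'\mid(C^Tx'+Cx)_i\big).\tag{2}$$
We write $q_0$ for this density under the prior. A *backward sweep* updates blocks $k,\ldots,1$ and is the time reversal of a forward sweep. Define
$$c=\|CP^{-1/2}\|_{op},\qquad\rho=c/\sqrt{1+c^2}.\tag{3}$$

**Remark 3.1.** Under the prior, $(I-C^T)x'=Cx+\xi$ with $\xi$ standard normal. Hence $\rho$ is the largest canonical correlation between successive states of the stationary prior sampler. By time reversal, backward sweeps have the same $\rho$ and $c$. When $k=2$, $\rho$ is the largest prior canonical correlation between the two blocks.

We consider two kinds of chain $Z_0,Z_1,\ldots$.

- In a *sweep sampler*, $Z_t\in\mathbf R^d$ is the state after $t$ sweeps. The direction of each sweep is fixed in advance. The sampler is *alternating* if the directions alternate.
- In the *two-block sampler*, $k=2$ and $Z_t$ is the most recently updated block. Thus $(Z_0,Z_1,Z_2,\ldots)=(x_2^{(0)},x_1^{(1)},x_2^{(1)},\ldots)$, and a full iteration consists of two steps.

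### 3.2 Minorization

Let $\mathcal H_m$ be the class of continuous supermodular functions on $[0,\infty)^m$ that satisfy $H(sv)=sH(v)$ for all $s\ge0$. We start with a single block.

**Lemma 3.1.** *For every block $i$, all $\theta_1,\ldots,\theta_m$ and all $H\in\mathcal H_m$,*
$$\int H\big(p_i(y\mid\theta_1),\ldots,p_i(y\mid\theta_m)\big)\,dy\ \ge\ \int H\big(\phi(y-\theta_1),\ldots,\phi(y-\theta_m)\big)\,dy.$$

*Proof.* See section 7. □

**Theorem 3.1** (Minorization)**.** *In model (1), for all starting points $x^1,\ldots,x^m$ and all $H\in\mathcal H_m$,*
$$\int H\big(q(x^1,y),\ldots,q(x^m,y)\big)\,dy\ \ge\ \int H\big(\phi(z-Cx^1),\ldots,\phi(z-Cx^m)\big)\,dz,\tag{4}$$
*with equality under the prior. Consequently, for every nonempty set $\mathcal S\subset\mathbf R^d$,*
$$\int\inf_{x\in\mathcal S}q(x,y)\,dy\ \ge\ \int\inf_{x\in\mathcal S}q_0(x,y)\,dy.\tag{5}$$

*Proof.* Fix $y_1,\ldots,y_{k-1}$, and let $w_j$ be the product of the first $k-1$ factors of $q(x^j,y)$ in (2). The function $v\mapsto H(w_1v_1,\ldots,w_mv_m)$ belongs to $\mathcal H_m$. By Lemma 3.1, the integral over $y_k$ is at least
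$$\tilde H(w)=\int H\big(w_1\phi(z-(Cx^1)_k),\ldots,w_m\phi(z-(Cx^m)_k)\big)\,dz.$$
The term $(C^Ty)_k$ is the same for every $j$ and has been removed by translation. Since $\tilde H\in\mathcal H_m$, the step can be repeated for blocks $k-1,\ldots,1$. This gives (4). Under the prior every step is an equality.

Taking $H=\min$ proves (5) for finite sets. The densities are continuous in $x$, so the general case follows by dominated convergence along a countable dense subset of $\mathcal S$. □

**Remark 3.2.** The right side of (5) is the largest $\epsilon$ for which the prior sampler satisfies the minorization condition of Rosenthal (1995) on $\mathcal S$. For $\mathcal S=\{x:|C(x-x^0)|^2\le\gamma\}$ and $r=\operatorname{rank}C$, it equals
$$E\exp(-\sqrt\gamma\,\chi_r-\gamma/2)\ \ge\ \exp(-\sqrt{\gamma r}-\gamma/2),$$
where $\chi_r$ is the length of a standard normal vector in $\mathbf R^r$.

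### 3.3 Domination of the Output

**Definition 3.1.** A pair of random vectors $(U,V)$ is *$\rho$-stable* if
$$E[w(U)1_B(V)]\le\Gamma_\rho\big(Ew(U),\,Pr(V\in B)\big)$$
for every Borel set $B$ and every Borel function $w$ with values in $[0,1]$.

**Lemma 3.2.** *For either kind of sampler, in stationarity, each pair $(Z_{t-1},Z_t)$ is $\rho$-stable, with $\rho$ as in (3).*

*Proof.* It suffices to treat one forward sweep from $X\sim\pi$. Backward sweeps follow by relabeling the blocks. Each pair in the two-block sampler consists of one block from the state before a sweep and one from the state after it.

We may assume $0<\pi(B)<1$. Every $Q(x,\cdot)$ is equivalent to $\pi$, so $\psi(x)=\Phi^{-1}(Q(x,B))$ is finite. Take $x,\tilde x$ with $\delta=|C(x-\tilde x)|>0$, and put $\tau=\exp(-\delta\psi(\tilde x)-\delta^2/2)$. Applying (4) to $H(v)=\min(v_1,\tau v_2)$ gives
$$Q(x,B)-\tau Q(\tilde x,B)\le\int_{\mathbf R}\big(\phi(u-\delta)-\tau\phi(u)\big)_+du=\Phi(\psi(\tilde x)+\delta)-\tau\Phi(\psi(\tilde x)).$$
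Thus $\psi(x)\le\psi(\tilde x)+\delta$. If $\delta=0$, the two kernels coincide. It follows that $\psi$ is $c$-Lipschitz for $|\cdot|_P$.

Theorem 2.1(ii), applied to $A=\{\psi\le\psi^*(g)\}$, now gives
$$\psi^*(g+r)\le\psi^*(g)+cr,\qquad r\ge0.$$
Choose $b$ so that $E\Phi(cG_0+b)=\pi(B)$. By stationarity, $E\Phi(\psi^*(G_0))=\pi(B)$ as well. The function $cg+b-\psi^*(g)$ is nondecreasing. Hence $\Phi(cg+b)-\Phi(\psi^*(g))$ has mean zero under $\phi$ and changes sign at most once, from negative to positive. Its integral against $\phi$ over any upper half-line is therefore nonnegative.

Choose $z$ with $Pr(G_0>z)=Ew(X)$. A weight of given mean contributes most when it is placed on the largest values of $\psi$, so
$$E[w(X)Q(X,B)]\le E[1\{G_0>z\}\Phi(\psi^*(G_0))]\le E[1\{G_0>z\}\Phi(cG_0+b)].$$
Since $c=\rho/\sqrt{1-\rho^2}$, the quantity $\Phi(cG_0+b)$ is the conditional probability, given $G_0$, that $G_1$ lies in the upper half-line of mass $\pi(B)$. The last expectation is thus $\Gamma_\rho(Ew(X),\pi(B))$. □

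The next lemma passes from consecutive pairs to whole paths.

**Lemma 3.3.** *Let $Z_0,Z_1,\ldots$ be any Markov chain of random vectors whose consecutive pairs are $\rho$-stable, and let $G$ be the Gaussian autoregression with coefficient $\rho$. For all times $t_1,\ldots,t_m$, bounded Borel functions $f_1,\ldots,f_m$ and continuous supermodular $H:\mathbf R^m\to\mathbf R$,*
$$E\,H\big(f_1(Z_{t_1}),\ldots,f_m(Z_{t_m})\big)\ \le\ E\,H\big(f_1^*(G_{t_1}),\ldots,f_m^*(G_{t_m})\big).\tag{6}$$

*Proof.* See section 8. □

We can now state our main result.

**Theorem 3.2** (Gaussian Domination)**.** *In model (1), every stationary sweep sampler and the stationary two-block sampler satisfy (6), with $\rho$ computed from the prior by (3).*

*If there are no data and the sampler is alternating or two-block, there are vectors $a_t$ such that $(a_t^TZ_t)_{t\ge0}$ is the Gaussian autoregression with coefficient $\rho$. Equality then holds in (6) whenever each $f_j$ is a nondecreasing function of $a_{t_j}^TZ_{t_j}$.*

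*Proof.* The first assertion combines Lemmas 3.2 and 3.3.

For the second, let $a_0^TZ_0$ and $a_1^TZ_1$ be the leading canonical variates, scaled to unit variance. Then
$$E[a_1^TZ_1\mid Z_0]=\rho\,a_0^TZ_0,\qquad E[a_0^TZ_0\mid Z_1]=\rho\,a_1^TZ_1.$$
Each step of these samplers is the time reversal of the preceding one. Putting $a_{t+2}=a_t$ and $G_t=a_t^TZ_t$ therefore gives a Gaussian sequence with unit variances and $E[G_t\mid Z_0,\ldots,Z_{t-1}]=\rho G_{t-1}$. □

### 3.4 Burn-In and Monte Carlo Error

The corollaries below apply to all the samplers of Theorem 3.2. We write $\pi_n$ for the stationary law of $Z_n$, and $\lambda_n$ for its law from a given start.

**Corollary 3.1.** *Let $\lambda_0$ have density $h$ with respect to $\pi_0$, and put $h_n=d\lambda_n/d\pi_n$. For every continuous convex $\Lambda:[0,\infty)\to\mathbf R$,*
$$\int\Lambda(h_n)\,d\pi_n\le E\,\Lambda\big(E[h^*(G_0)\mid G_n]\big),\tag{7}$$
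*where $h^*$ is the normal rearrangement of $h$ under $\pi_0$. In particular, $KL(\lambda_n\|\pi_n)\le\rho^{2n}KL(\lambda_0\|\pi_0)$. If $\lambda_0$ is $M$-warm and $n\ge1$, then*
$$\|\lambda_n-\pi_n\|\le\max_{0\le b\le1}\big\{M\,\Gamma_{\rho^n}(1/M,b)-b\big\}.\tag{8}$$
*For alternating and two-block samplers, the prior attains (8). Hence, for these samplers and for every $M$ and $\epsilon$, the number of iterations needed to come within $\epsilon$ of the target from all $M$-warm starts is at most the number needed under the prior.*

*Proof.* Take expectations under the stationary chain, so that $h_n(Z_n)=E[h(Z_0)\mid Z_n]$. Given $B$, choose $z$ with $Pr(G_n>z)=\pi_n(B)$. Inequality (6) with $H(u,v)=uv$, and monotone convergence if $h$ is unbounded, gives
$$\lambda_n(B)\le E[h^*(G_0)1\{G_n>z\}].\tag{9}$$
Taking $B=\{h_n>\tau\}$ and subtracting $\tau\pi_n(B)$ proves (7) for $\Lambda(u)=(u-\tau)_+$. Both sides agree for affine $\Lambda$, so (7) follows for convex $\Lambda$. The entropy bound then follows from Fact 2.2.

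If $h\le M$, the right side of (9) is largest when $h^*$ equals $M$ on the upper half-line of mass $1/M$. This proves (8). Under the prior, equality is obtained by conditioning $a_0^TZ_0$ to lie in that half-line. □

**Corollary 3.2.** *In stationarity, for bounded $f_t$ and convex $\Lambda:\mathbf R\to\mathbf R$,*
$$E\,\Lambda\Big(\sum_{t=1}^nf_t(Z_t)\Big)\le E\,\Lambda\Big(\sum_{t=1}^nf_t^*(G_t)\Big).$$
*For Borel sets $A_t$,*
$$Pr(Z_t\notin A_t\text{ for all }t\le n)\le Pr\big(\Phi(G_t)>\pi_t(A_t)\text{ for all }t\le n\big).$$
*For alternating and two-block samplers, the prior attains both bounds, using functions with the same marginal laws and sets with the same masses.*

*Proof.* Apply Theorem 3.2 to $H(v)=\Lambda(\sum_tv_t)$, and to $H=\min$ with $f_t=1-1_{A_t}$. □

A fixed starting point is not warm, but one sweep gives it finite relative entropy.

**Corollary 3.3.** *Start a sweep sampler at any point $x$, with a forward sweep. For $n\ge1$ and $X\sim\pi$,*
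$$KL(\lambda_n\|\pi)\le\tfrac12\rho^{2(n-1)}E|C(x-X)|^2.$$
*If $x$ maximizes the posterior density, then*
$$\|\lambda_n-\pi\|\le\frac{\rho^n}{2}\sqrt{\frac d{1-\rho^2}}.$$

*Proof.* By Theorem 2.1(i), the log normalizing constant of $p_i(\cdot\mid\theta)$ has Hessian at most $I$. The relative entropy between $p_i(\cdot\mid\theta)$ and $p_i(\cdot\mid\tilde\theta)$ is therefore at most $|\theta-\tilde\theta|^2/2$. The chain rule gives
$$KL(Q(x,\cdot)\|Q(\tilde x,\cdot))\le|C(x-\tilde x)|^2/2.$$
Average over $\tilde x\sim\pi$, use convexity of relative entropy, and apply Corollary 3.1 to the remaining sweeps.

If $x$ is a mode, the convex function $y\mapsto-\log\pi(y)-|y-x|_P^2/2$ is minimized at $x$. It is then nondecreasing along rays from $x$. In polar coordinates this shows that $|X-x|_P$ is stochastically smaller than $\chi_d$. Hence $E|C(x-X)|^2\le c^2d$, and Pinsker's inequality gives the second bound. □

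## 4 Markov Random Field Priors with Log-Concave Data

For two blocks, Theorem 3.2 also compares the posterior itself with the prior, because $(Z_0,Z_1)$ is a draw from $\pi$. We now give such a comparison for any number of coordinates.

In this section the blocks in (1) are scalar and
$$P_{ij}\le0\quad\text{for all }i\ne j.\tag{10}$$
This covers proper conditional autoregressions with nonnegative weights on any graph. Under (10), $P$ and all its principal submatrices have entrywise nonnegative inverses. Let $\Sigma=P^{-1}$, let $R$ be the prior correlation matrix, and let $N\sim N(0,R)$.

**Theorem 4.1** (Domination of the Copula)**.** *Assume (1), with scalar blocks, and (10). Let $X\sim\pi$. For all bounded nondecreasing $f_1,\ldots,f_k$ and all continuous supermodular $H$,*
$$E\,H\big(f_1(X_1),\ldots,f_k(X_k)\big)\le E\,H\big(f_1^*(N_1),\ldots,f_k^*(N_k)\big).$$
*In particular, the posterior copula is smaller than the prior copula in the supermodular order.*

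The proof uses two lemmas. The first concerns the cones
$$\mathcal K_i=\{h\in\mathbf R^k:\ h\ge0,\ (Ph)_l\le0\text{ for all }l\ne i\}.$$

**Lemma 4.1.** *If $i\ne j$, $h\in\mathcal K_i$ and $g\in\mathcal K_j$, then $\langle h,g\rangle_P\le R_{ij}|h|_P|g|_P$.*

*Proof.* See subsection 9.1. □

For the second, let each $f_i$ be a step function
$$f_i(x)=v_i+\sum_{a:\,i(a)=i}\alpha_a1\{x>s_a\},\qquad\alpha_a>0.$$
The index $a$ runs over all the jumps, and $i(a)$ is the coordinate to which jump $a$ belongs. Let $\mathcal O$ be the set of vectors $p=(p_a)$, with entries in $(0,1)$, that decrease strictly in $s_a$ within each coordinate. Put $z_a=\Phi^{-1}(p_a)$ and
$$J(p)=E\,H\Big(\Big(v_i+\sum_{a:\,i(a)=i}\alpha_a1\{N_i<z_a\}\Big)_{i\le k}\Big).$$
This function is smooth on $\mathcal O$ and continuous on its closure.

**Lemma 4.2.** *If $p\in\mathcal O$ and $h_a\in\mathcal K_{i(a)}$ for every $a$, then $\sum_{a,b}\partial_a\partial_bJ(p)\,\langle h_a,h_b\rangle_P\le0$.*

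*Proof.* See subsection 9.2. □

*Proof of Theorem 4.1.* By uniform approximation we may take the $f_i$ to be step functions as above. Since $N$ and $-N$ have the same law, we must show that
$$EH(f(X))\le J(p),\qquad p_a=\pi(X_{i(a)}>s_a).$$
Both sides are continuous in $\pi$ for total variation. Convolving each $L_i$ with a normal density of vanishing variance, we may therefore assume that $L_i=e^{-V_i}$, with $V_i$ smooth and convex and $V_i''$ bounded.

Apply Fact 2.1 to $Y=P^{1/2}X$. At time $t$ the conditional density of $X$ is proportional to $e^{-U_t}$, where
$$U_t(x)=\tfrac12(1+t)x^TPx-S_t^TP^{1/2}x+\sum_iV_i(x_i).$$
Put $I_a=1\{X_{i(a)}>s_a\}$, $M_t^a=E_tI_a$ and $h_a=Cov_t(I_a,X)$. Then $M_t$ is a continuous martingale in $\mathcal O$, and
$$d\langle M^a,M^b\rangle_t=\langle h_a,h_b\rangle_P\,dt.$$

We claim that $h_a\in\mathcal K_{i(a)}$. By (10), the function $-U_t$ is supermodular, so Theorem 2.2 gives $h_a\ge0$. For $l\ne i(a)$, integration by parts in $x_l$ gives $Cov_t(I_a,\partial_lU_t(X))=0$. Hence
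$$(1+t)(Ph_a)_l=-Cov_t\big(I_a,V_l'(X_l)\big)\le0,$$
where we used Theorem 2.2 again and the fact that $V_l'$ is nondecreasing.

Itô's formula and Lemma 4.2 now show that the bounded process $J(M_t)$ is a supermartingale. It starts at $J(p)$. As $t\to\infty$, we have $M_t^a\to I_a$ and so $J(M_t)\to H(f(X))$. This proves the inequality. For the statement about copulas, let $f_i$ be the posterior distribution function of $X_i$. □

**Remark 4.1.** Let $p_i=\pi(X_i>s_i)$. Theorems 2.2 and 4.1 give
$$\prod_ip_i\ \le\ \pi(X_i>s_i\text{ for all }i)\ \le\ Pr\big(\Phi(N_i)<p_i\text{ for all }i\big).$$
Joint exceedance probabilities can thus be bracketed using only the posterior marginals and the prior correlations. For normal data the upper bound is a case of Slepian's inequality. Here it holds for all log-concave factors, including hard interval constraints.

## 5 Examples

### 5.1 Example 1: Nygren's Two-Block Model

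Let $\mu\sim N(\nu,P_0^{-1})$ and $\beta\mid\mu\sim N(D\mu,P_\beta^{-1})$, and let $\beta$ have any log-concave likelihood. Update $\beta$ first. Then
$$c^2=\lambda_{\max}(P_0^{-1}D^TP_\beta D).$$
After $n$ full iterations, (8) applies to $\mu$ with correlation $\rho^{2n}=(c^2/(1+c^2))^n$. For example, the worst distance over all $2$-warm starts and all log-concave likelihoods is exactly $\arcsin(\rho^{2n})/\pi$, where $\pi$ here denotes the circle constant.

If $P_\beta=P_{Pop}I$, then $c^2$ is proportional to $P_{Pop}$. The required number of iterations is therefore asymptotically linear in $P_{Pop}$, in agreement with Nygren's Figure 1.

On any set $\{\mu:(\mu-\mu^0)^TD^TP_\beta D(\mu-\mu^0)\le\gamma\}$, Remark 3.2 gives the explicit minorization constant
$$\epsilon_\gamma=\exp\big(-\sqrt{\gamma\operatorname{rank}D}-\gamma/2\big).$$

### 5.2 Example 2: Data That Are Not Log-Concave

Let $L(\beta)\ge0$ be bounded and continuous, but not log-concave. Its convolution $L_s$ with the $N(0,sI)$ density fails to be log-concave for some $s>0$, since $L_s\to L$ pointwise as $s\to0$. Choose a point $\theta$ and a unit vector $e$ with $\partial_e^2\log L_s(\theta)>0$.

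Take the prior $\beta\sim N(\theta,sI)$ and $\mu\mid\beta\sim N(e^T\beta,1)$. The posterior variance of $e^T\beta$ is
$$v=s+s^2\partial_e^2\log L_s(\theta)>s.$$
Its squared posterior correlation with $\mu$ is $v/(1+v)$, which exceeds $\rho^2=s/(1+s)$. Functions of a normal pair have correlation at most $\rho$, so (6) fails. Among bounded continuous likelihoods, only the log-concave ones satisfy (6) for every normal prior.

### 5.3 Example 3: Three Blocks Scanned in One Direction

Take three scalar blocks with $P_{ii}=1$, $P_{12}=1/2$ and $P_{13}=P_{23}=b$. The convergence rate of repeated forward sweeps is the spectral radius of $(I-C^T)^{-1}C$ (Roberts and Sahu 1997). Its eigenvalues are $0$ and the roots of
$$\lambda^2-\big(\tfrac14+\tfrac32b^2\big)\lambda+\tfrac12b^2=0.$$
For $b=1/8$ the rate is $(35+\sqrt{713})/256<0.242$. A normal observation of $x_3$ with precision $\tau$ replaces $b$ by $b/\sqrt{1+\tau}$, and the rate tends to $1/4$ as $\tau\to\infty$. Data can therefore slow this sampler. Inequality (6) still holds, but the prior does not attain it.

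### 5.4 Example 4: Starting at the Mode

Let $(\beta,\mu)$ be scalar, with prior precision $\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$ and likelihood $1\{\beta>0\}$. Start at the marginal mode $\hat\mu$ of $\mu$, perform one iteration, and let $\rho\to0$.

Put $m=E|G_0|$, so that $m^2>1/2$. The mode solves $\hat\mu=\rho E[\beta\mid\hat\mu]$, which gives $\hat\mu=\rho m+O(\rho^3)$. The first draw of $\beta$ has mean $m+\rho^2m(1-m^2)+O(\rho^4)$, while its posterior mean is $m+\rho^2m/2+O(\rho^4)$. The corresponding third moments differ by $O(\rho^2)$.

In both cases $\mu=\rho\beta+\xi$ with $\xi$ standard normal, so $E\sin\mu=e^{-1/2}E\sin(\rho\beta)$. The two expectations differ by
$$e^{-1/2}m(m^2-\tfrac12)\rho^3+O(\rho^5).$$
The total variation distance for $\mu$ is thus at least of order $\rho^3$. Under the prior, started at its own mode, the distance is
$$\|N(0,1+\rho^2)-N(0,1/(1-\rho^2))\|=O(\rho^4).$$
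The version of Nygren's suggestion that compares the two chains from their modes is therefore false. Corollaries 3.1 and 3.3 give valid replacements.

## 6 Concluding Discussion

For two-block and alternating samplers in model (1), a worst-case analysis of burn-in from warm starts, or of stationary Monte Carlo error under convex loss, can be carried out before the data are seen. It requires one singular value of a prior matrix and a calculation for a scalar autoregression. No smaller bound holds for all log-concave likelihoods, although informative data may make a particular sampler much faster.

We have not treated random scans or unknown variance parameters. Some condition such as (10) is needed in Theorem 4.1. If $X_1$, $X_2$ and $\xi$ are independent standard normals and $X_3=X_1-X_2+\xi$, then normal data on $X_3$ make $X_1$ and $X_2$ positively correlated.

## 7 Appendix A: The One-Block Inequality

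We prove Lemma 3.1, omitting the block index.

*Step 1: Smoothing.* Put $F(\ell)=H(e^{\ell_1},\ldots,e^{\ell_m})$. Then $F$ is supermodular, $|F(\ell)|\le K\sum_je^{\ell_j}$ for some constant $K$, and
$$F(\ell+s\mathbf 1)=e^sF(\ell).\tag{11}$$
Convolution with a compactly supported smooth probability density preserves these properties. By dominated convergence we may assume that $F$ is smooth and that its derivatives obey bounds of the same form.

*Step 2: The Gaussian value.* For a standard normal vector $\xi$ and $0\le v\le1$, define
$$T(v,\ell)=E\,F\big((\ell_j+\sqrt v\,\theta_j^T\xi-v|\theta_j|^2/2)_{j\le m}\big).$$
By homogeneity, $T(1,0)$ is the right side of Lemma 3.1. Subscripts on $T$ denote derivatives in $\ell$. Supermodularity gives $T_{jl}\ge0$ for $j\ne l$, and (11) gives $\sum_lT_{jl}=T_j$. For any vectors $u_1,\ldots,u_m$ it follows that
$$\tfrac12\sum_{j,l}T_{jl}\,u_j^Tu_l-\tfrac12\sum_jT_j|u_j|^2=-\tfrac14\sum_{j,l}T_{jl}|u_j-u_l|^2.\tag{12}$$
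By Gaussian integration by parts, $\partial T/\partial v$ equals (12) evaluated at $u_j=\theta_j$.

*Step 3: The likelihood ratios.* Apply Fact 2.1 with $Y\sim p(\cdot\mid0)$, and put
$$A_t(s)=\log\int\exp\big(s^Ty-(1+t)|y|^2/2\big)L(y)\,dy.$$
The Hessian of $A_t$ is a covariance matrix. By Theorem 2.1(i), $\nabla A_t$ is Lipschitz with constant $1/(1+t)$. Direct differentiation gives $\partial_tA_t=-(\Delta A_t+|\nabla A_t|^2)/2$. Define
$$\ell_t^j=\log E_t\frac{p(Y\mid\theta_j)}{p(Y\mid0)}=A_t(S_t+\theta_j)-A_t(S_t)-A_0(\theta_j)+A_0(0).$$
Since $dS_t=\nabla A_t(S_t)\,dt+dB_t$, Itô's formula gives
$$d\ell_t^j=u_j^TdB_t-\tfrac12|u_j|^2dt,\qquad u_j=\nabla A_t(S_t+\theta_j)-\nabla A_t(S_t).$$
The Lipschitz bound yields
$$|u_j-u_l|\le\frac{|\theta_j-\theta_l|}{1+t},\qquad|u_j|\le\frac{|\theta_j|}{1+t}.$$

*Step 4: Comparison.* By (12), the process $T(1/(1+t),\ell_t)$ has drift
$$\tfrac14\sum_{j\ne l}T_{jl}\Big(\frac{|\theta_j-\theta_l|^2}{(1+t)^2}-|u_j-u_l|^2\Big)\ge0.$$
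Because $\int_0^\infty|u_j|^2dt\le|\theta_j|^2$, we have $E\exp(2\ell_t^j)\le\exp(|\theta_j|^2)$. The process is therefore a uniformly integrable submartingale. Letting $t\to\infty$ gives
$$T(1,0)\le E\,H\Big(\frac{p(Y\mid\theta_1)}{p(Y\mid0)},\ldots,\frac{p(Y\mid\theta_m)}{p(Y\mid0)}\Big).$$
All the densities have the same support. By homogeneity, the last expression is the left side of Lemma 3.1. □

## 8 Appendix B: From Pairs to Paths

### 8.1 A Linear Upper Bound

We first recall the greedy bound for supermodular functions. Let $V$ be a random vector with finitely many values, and let $\mathcal E$ be the product of the supports of its coordinates. Let $V^*$ have the same marginals as $V$, with all its coordinates nondecreasing functions of one random variable.

The support of $V^*$ is totally ordered. Extend it to a maximal chain $w_0<w_1<\cdots<w_N$ in $\mathcal E$. The step from $w_{l-1}$ to $w_l$ raises one coordinate $j_l$ to its next value $s_l$.

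**Claim 8.1.** Let $H(u,v)$ be supermodular in $(u,v)$, and put $\Delta_l(u)=H(u,w_l)-H(u,w_{l-1})$. Each $\Delta_l$ is nondecreasing in $u$, and for $v\in\mathcal E$,
$$H(u,v)\le H(u,w_0)+\sum_l\Delta_l(u)1\{v_{j_l}\ge s_l\}.\tag{13}$$
Equality holds when $v$ is on the chain.

*Proof.* Monotonicity of $\Delta_l$ follows directly from supermodularity. Write
$$H(u,v)-H(u,w_0)=\sum_l\big[H(u,v\wedge w_l)-H(u,v\wedge w_{l-1})\big].$$
The $l$th term vanishes if $v_{j_l}<s_l$. Otherwise $(v\wedge w_l)\vee w_{l-1}=w_l$, and supermodularity bounds the term by $\Delta_l(u)$. For $v$ on the chain, the sum in (13) telescopes. □

The expectation of the right side of (13) depends only on the marginals. We thus recover the inequality of Lorentz (1953),
$$EH(u,V)\le EH(u,V^*).\tag{14}$$

### 8.2 Proof of Lemma 3.3

By uniform approximation we may assume that every $f_j$ takes finitely many values. We use induction on $n=\max_jt_j$, allowing any number of functions at each time. The case $n=0$ is (14).

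Let $U$ collect the variables $f_j(Z_{t_j})$ with $t_j<n$, and let $V$ collect those with $t_j=n$. Let $U^*$ and $V^*$ be the corresponding vectors built from the $f_j^*(G_{t_j})$.

*Step 1: Moving the last variables back one step.* For $t_j=n$, let $F_j(z,r)$ be the $r$-quantile of $f_j(Z_n)$ given $Z_{n-1}=z$. Apply (14) conditionally on $Z_0,\ldots,Z_{n-1}$. By the Markov property,
$$EH(U,V)\le\int_0^1EH\big(U,F(Z_{n-1},r)\big)\,dr.$$
For fixed $r$, the integrand involves only times before $n$. Let $F_j^*(\cdot,r)$ be the normal rearrangement of $F_j(Z_{n-1},r)$. The induction hypothesis gives
$$EH(U,V)\le\int_0^1EH\big(U^*,F^*(G_{n-1},r)\big)\,dr.\tag{15}$$

*Step 2: Reduction to one set.* Apply (13), with the chain constructed from $V$, to the right side of (15). The same formula is an equality for $H(U^*,V^*)$. Put
$$\bar\Delta_l(g)=E[\Delta_l(U^*)\mid G_{n-1}=g].$$
This function is bounded. It is also nondecreasing, because each earlier $G_t$ is a nonnegative multiple of $G_{n-1}$ plus a term independent of $G_{n-1}$. By the Markov property of $G$, it remains to show, for $j=j_l$ and $s=s_l$, that
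$$\int_0^1E\big[\bar\Delta_l(G_{n-1})1\{F_j^*(G_{n-1},r)\ge s\}\big]\,dr\le E\big[\bar\Delta_l(G_{n-1})1\{f_j^*(G_n)\ge s\}\big].\tag{16}$$

*Step 3: Stability.* Let $B=\{f_j\ge s\}$, $b=Pr(Z_n\in B)$ and $\eta=Pr(Z_n\in B\mid Z_{n-1})$. Then $F_j(Z_{n-1},r)\ge s$ exactly when $\eta>1-r$. Hence $\{g:F_j^*(g,r)\ge s\}$ is an upper half-line of normal mass $Pr(\eta>1-r)$.

If $\bar\Delta_l$ is replaced by $1$, both sides of (16) equal $b$. Now replace it by the indicator of an upper half-line of mass $\alpha$. The right side becomes $\Gamma_\rho(\alpha,b)$. The left side becomes
$$\int_0^1\min\big(\alpha,Pr(\eta>r)\big)\,dr=E[w(Z_{n-1})\eta],$$
where $w$ takes values in $[0,1]$, has mean $\alpha$, and equals $1$ above and $0$ below a suitable level of $\eta$. By $\rho$-stability this is at most $\Gamma_\rho(\alpha,b)$.

A bounded nondecreasing function is almost everywhere a constant plus a nonnegative mixture of such indicators. This proves (16) and completes the induction. □

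## 9 Appendix C: Technical Details for Section 4

### 9.1 Proof of Lemma 4.1

We first show that
$$h_j\le(\Sigma_{ij}/\Sigma_{ii})\,h_i\qquad\text{for }h\in\mathcal K_i.\tag{17}$$
The vector $u=h-h_i\Sigma e_i/\Sigma_{ii}$ has $u_i=0$ and $(Pu)_l\le0$ for $l\ne i$. The matrix obtained from $P$ by deleting row and column $i$ has a nonnegative inverse, so $u\le0$. This is (17). In particular, $h_i>0$ whenever $h\ne0$.

By compactness, choose unit vectors $h\in\mathcal K_i$ and $g\in\mathcal K_j$ that maximize $\lambda=\langle h,g\rangle_P$. We must show that $\lambda\le R_{ij}$, and may assume $\lambda>0$.

Let $w$ be the unique minimizer of $|w|_P$ subject to $w\le h$ and $w_j=h_j$. Its positive part $w_+$ is also feasible. By (10),
$$|w|_P^2=|w_+|_P^2+|w_-|_P^2-2\langle w_+,w_-\rangle_P\ge|w_+|_P^2,$$
so $w\ge0$. For $l\ne j$, the first order conditions give $(Pw)_l\le0$, with equality if $w_l<h_l$. Hence $w\in\mathcal K_j$ and $\langle h-w,w\rangle_P=0$. Moreover,
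$$\langle h-w,g\rangle_P=\sum_{l\ne j}(h_l-w_l)(Pg)_l\le0.$$
It follows that $w\neq0$ and
$$\lambda\le\langle w,g\rangle_P\le|w|_P=\langle h,w/|w|_P\rangle_P\le\lambda,$$
where the last step uses maximality. Equality in the Cauchy–Schwarz inequality gives $w=\lambda g$, and therefore $h_j=\lambda g_j$.

Exchanging the roles of the two cones gives $g_i=\lambda h_i$. Applying (17) to both vectors,
$$\lambda^2h_ig_j=h_jg_i\le R_{ij}^2h_ig_j.$$
Since $h_ig_j>0$ and $R_{ij}\ge0$, the lemma follows. □

### 9.2 Proof of Lemma 4.2

Let $D_aH$ denote the increment of $H$ across jump $a$, evaluated at the random values of the other coordinates. Write $R_{ab}$ for $R_{i(a)i(b)}$. Differentiating in $p_a$ gives
$$\partial_aJ=E[D_aH\mid N_{i(a)}=z_a].$$
Given $N_{i(a)}=z_a$, each other $N_j$ equals $R_{i(a)j}z_a$ plus a normal residual, and the joint law of the residuals does not depend on $z_a$. Thus $\partial_aJ$ depends on $p$ only through the numbers $z_b-R_{ab}z_a$ with $i(b)\ne i(a)$.

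For such $b$, let $\kappa_{ab}$ be the joint density of $(N_{i(a)},N_{i(b)})$ at $(z_a,z_b)$, multiplied by
$$E[D_aD_bH\mid N_{i(a)}=z_a,\ N_{i(b)}=z_b].$$
Put $\kappa_{ab}=0$ when $i(a)=i(b)$. The array $\kappa$ is symmetric, and it is nonnegative by supermodularity. A second differentiation gives
$$\partial_a\partial_bJ=\frac{\kappa_{ab}}{\phi(z_a)\phi(z_b)}\quad(a\ne b),\qquad\partial_a^2J=-\frac{\sum_bR_{ab}\kappa_{ab}}{\phi(z_a)^2}.$$
Set $g_a=h_a/\phi(z_a)$. Lemma 4.1 and the symmetry of $\kappa$ now yield
$$\begin{aligned}\sum_{a,b}\partial_a\partial_bJ\,\langle h_a,h_b\rangle_P&=\sum_{a,b}\kappa_{ab}\big(\langle g_a,g_b\rangle_P-R_{ab}|g_a|_P^2\big)\\&\le-\tfrac12\sum_{a,b}\kappa_{ab}R_{ab}\big(|g_a|_P-|g_b|_P\big)^2\le0.\end{aligned}$$
□
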